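# Self-triggered control with self-induced delays: stabilizing many Lipschitz loops over one fast FIFO link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability results for self-triggered control (STC) with delays take a delay bound as given. On a shared link, the loops produce the delays themselves. We study nonlinear loops that share a first-in first-out (FIFO) link. We first show that loops which compute bounded sampling intervals from their states alone can destabilize another loop at arbitrarily low load. We then propose a deterministic, decentralized dynamic STC mechanism in which each loop uses only its own samples and measured delays. It applies to loops that are Lipschitz and exponentially stable under continuous feedback on an invariant set, and that take their sampling patterns from a common finite list. Asymptotic stability on the whole set is guaranteed if the rates needed *near the origin* load the link by at most $\rho<1$ and the packets are short enough. The admissible packet length does not depend on the number of loops, but it is not explicit. A load of at most one is necessary even for local exponential stability under a centralized, delay-free scheduler that is continuous at the origin. The main tool is an entropy bound on the backlog.

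**Keywords:** Event-triggered and self-triggered control, Control under communication constraints, Congestion

## 1. Introduction

Self-triggered control (STC) lets a feedback loop choose its next sampling instant from the information it already has. Its purpose in Networked Control Systems is to save network capacity, so that more loops can share a network.

For nonlinear systems, Hertneck and Allgöwer (2021a,b) developed dynamic STC mechanisms based on hybrid Lyapunov functions. Hertneck and Allgöwer (2022) added transmission delays, using the framework of Heemels et al. (2010). They obtained asymptotic stability where Di Benedetto et al. (2013) and Theodosis and Dimarogonas (2018) obtained convergence to a set. They name congestion as a source of delays and leave the interplay with realistic networks as future work.

In these results the delay bound is an assumption. On a shared link it has to cover the case in which all loops transmit together, and the link has to carry all loops at their fastest rate. The savings of STC then do not admit any additional loop. Admitting more loops risks a collapse, since large states call for more samples and more samples cause longer delays.

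One remedy is a central arbiter or scheduler (Walsh et al., 2002; Cao et al., 2026). Another is randomization (Floyd and Jacobson, 1994; Blind and Allgöwer, 2011), which gives probabilistic guarantees. Collisions can also be reduced by adjusting transmission phases without a global clock (Degesys et al., 2007; Zailer and Keslassy, 2026), but there the traffic does not depend on unstable plants.

In this paper, we analyze the loops and a first-in first-out (FIFO) link together. Each loop has at most one packet in the link and learns when it is delivered. There are three main results.

1. Loops that compute bounded sampling intervals from their states alone can stay synchronized. This can destabilize another loop at arbitrarily low load (Theorem 1).
2. Suppose that timers are started at delivery, the load is below one, and packets are short enough. Then the integral of the squared backlog over a time window grows only logarithmically in the window length and in the number of different timer sequences in use (Theorem 2).
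3. A mechanism with three modes stabilizes all loops at any load $\rho<1$ if packets are short enough (Theorem 3). The loops must be Lipschitz and exponentially stable under continuous feedback on an invariant set, and use sampling patterns from a common finite list. The load counts only the rates needed near the origin, yet the region of attraction is the whole invariant set.

The mechanism needs no addresses, random numbers or common time origin, and it does not know the number of loops. Its load condition cannot be relaxed beyond one by any centralized delay-free scheduler that is continuous at the origin (Proposition 2).

Several ideas come from other fields. Timing transmissions by acknowledgments is due to Jacobson (1988), and fluid models of it are studied by Tang et al. (2010). Delay serves as a congestion signal in Brakmo and Peterson (1995). The proof of Theorem 2 adapts the entropy argument of Bramson (1996) for fluid FIFO networks; see also Prabhakar and Gallager (2003). Here it is applied to timers that are chosen by feedback. The entropy of sampling sequences has been studied for single loops by Gleizer and Mazo (2023).

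Section 2 gives the setup. Section 3 bounds the delays and their effect on a loop. Section 4 contains the mechanism and the stability result, Section 5 two examples, and Section 6 the conclusion.

### Notation and definitions

We write $|\cdot|$ for the Euclidean norm and $s^+=\max\{s,0\}$, and we set $0\ln0=0$. Signals are right-continuous. A *pattern* is a finite sequence $p=(p_1,\dots,p_m)$ of positive times. Its *rate* is $r(p)=m/(p_1+\dots+p_m)$. The pattern $(h)$ describes periodic sampling.

## 2. Setup

We consider $N$ loops
$$\dot x_i=f_i(x_i,\hat x_i),\qquad i=1,\dots,N,$$
where $\hat x_i$ is the last sample of $x_i$ that has been delivered. The function $f_i$ contains the plant and a static state feedback, applied through a zero-order hold. We drop the index $i$ when we discuss one loop.

**Assumption 1.** There are constants $L,\lambda,R>0$, $c\ge1$ and a finite set $\mathcal P$ of patterns with the following property. Each loop has a pattern $p^i\in\mathcal P$ and a closed set $\mathcal X_i\supseteq\{|x|\le R\}$ such that:

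(i) $f_i(0,0)=0$ and $|f_i(x,\hat x)-f_i(y,\hat y)|\le L(|x-y|+|\hat x-\hat y|)$ on $\mathcal X_i\times\mathcal X_i$. For every constant $\hat x\in\mathcal X_i$, solutions that start in $\mathcal X_i$ stay in $\mathcal X_i$ for all $t\ge0$.

(ii) Solutions of $\dot x=f_i(x,x)$ that start in $\mathcal X_i$ stay there and satisfy $|x(t)|\le ce^{-\lambda t}|x(0)|$.

(iii) The same bound holds for $|x(0)|\le R$ if the loop is sampled without delay at $t=0$ and then with the intervals of $p^i$, repeated cyclically.

The set $\mathcal X_i$ may be the whole state space. Item (iii) is only local, so the pattern may be destabilizing for larger states. For continuously differentiable $f_i$, a suitable pattern can be found from the linearization.

All loops use one link. A packet of loop $i$ has transmission time $d_i>0$, and $d:=\max_id_i$. Packets are transmitted one at a time, without idling, in the order in which they were sent. Ties are broken by the loop index. The *work* of a set of packets is the sum of their transmission times. The *weight* of a set of loops is the sum of their $d_i$. The *backlog* $w(t)$ is the unfinished work in the link, which is initially empty.

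A loop samples and sends at times $t_k$, $k=0,1,\dots$. Packet $k$ is delivered at $t_k+\tau_k$. At this time the loop learns $\tau_k$ and chooses a *wait* $\theta_k\ge0$, so that
$$t_{k+1}=t_k+\tau_k+\theta_k .$$
Each loop thus has at most one packet in the link, which is the small-delay case of Heemels et al. (2010). Hence $w$ and all delays are at most $\sum_id_i$.

We use two elementary facts. Since $w(t)\ge t_k+\tau_k-t$ while packet $k$ is in the link,
$$\tfrac12\tau_k^2\le\int_{t_k}^{t_k+\tau_k}w(t)\,dt. \tag{1}$$
Since packets are transmitted one at a time,
$$\text{the work delivered in a closed interval of length } s \text{ is at most } s+d. \tag{2}$$

Let $z_i(t)$ be the largest of $|x_i(t)|$, $|\hat x_i(t)|$ and the norm of the sample of loop $i$ in the link, if there is one. The value $z(t_k)=\max\{|x(t_k)|,|\hat x(t_k)|\}$ is known to the loop. Sampling and delivery do not increase $z$, and $|\dot x|\le2Lz$. Therefore
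$$z(t)\le e^{2L(t-s)}z(s)\qquad\text{for } t\ge s\ge0. \tag{3}$$

Our goal is a rule for the waits that stabilizes all loops on the sets $\mathcal X_i$ under the load condition
$$\sum_{i=1}^Nd_i\,r(p^i)\le\rho<1. \tag{4}$$

## 3. Delays caused by self-triggered loops

We first show that a low load does not suffice. The mechanism of Hertneck and Allgöwer (2022) has the form
$$t_{k+1}=t_k+\Gamma(x,e,\eta),\qquad \eta^+=S(\eta,x,e), \tag{5}$$
where $e=\hat x-x$, $\eta$ is a dynamic variable, and the arguments are taken at $t_k$.

**Theorem 1.** Let $\Gamma$ take values in $[t_{\min},t_{\max}]\subset(0,\infty)$ and let $\rho\in(0,1)$. There is a planar loop that satisfies Assumption 1 with $\mathcal X=\mathbb R^2$ and some pattern $(h)$, and that has the following property. For all sufficiently small $d$ there is an $N$ with $(N-1)d/t_{\min}+d/h\le\rho$ such that, if

- all packets have transmission time $d$,
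- loops $1,\dots,N-1$ use (5) and start with $x=\hat x=0$, $t_0=0$ and the same $\eta$, and
- loop $N$ is the planar loop,

then $|x_N(t)|\to\infty$ for every $x_N(0)\ne0$, however loop $N$ chooses its waits.

*Proof.* See Appendix A.1.

The cause is that loops at rest never notice their delays. A timer that starts at delivery passes the delay on to the next sampling instant. The link then spreads out the bursts that reach it. It also compresses the traffic that arrives behind a burst, so it is not obvious that congestion decreases. The next theorem shows when it does.

**Definition 1.** Let $0<\theta_{\min}\le\theta_{\max}$ and $I=[s,s+n\theta_{\min})$ with $s\ge0$ and $n\in\mathbb N$. A loop is *regular on $I$* if

- its first packet delivered at or after $s$ is sent no later than $s+\theta_{\max}$, and
- each of its deliveries in $I$ is followed by a wait in $[\theta_{\min},\theta_{\max}]$.

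These waits, of which there are at most $n$, form its *wait sequence*.

**Theorem 2.** Fix $\theta_{\min}$, $\theta_{\max}$, $b>0$ and $\rho\in(0,1)$, and let $B=2b/(1-\rho)$. For all $n,P\in\mathbb N$ there is $\mu=\mu(n,P)>0$ with the following property. Let $\sum_id_i\le b$, $d\le\mu$ and $I=[s,s+n\theta_{\min})$. Suppose that the loops outside an exceptional set of weight at most $\mu$

(a) are regular on $I$,

(b) have at most $P$ different wait sequences, and

(c) together send work at most $\rho T+b$ in every subinterval of $I$ of length $T$.

Then
$$\int_Iw(t)^2\,dt\le B^2\big(B\ln(nP)+B+\theta_{\max}\big). \tag{6}$$

*Proof.* See Appendix A.2.

The theorem makes no assumption on the phases of the loops or on how the waits depend on the states. For example, let the waits come from a common set of $K$ values, and let each loop change its value at most $m$ times in $I$. Then $P\le((n+1)K)^{m+1}$. The bound on the mean of $w^2$ is therefore small if the waits change rarely.

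**Remark 1.** Condition (b) cannot be dropped. In the following two examples $d_i=d$, and $Nd$ stays fixed as $d\to0$.

First, let all loops send at time $0$, and let loop $i$ always wait $T-id$, where $T>Nd$. Then all loops send together at every multiple of $T$. Constant waits thus do not suffice if they are all different.

Second, let $N$ be even, $\Delta=Nd/2$ and $\theta\ge\Delta$. After $N$ back-to-back deliveries, let the first $N/2$ loops wait $\theta+\Delta$ and the others wait $\theta$. The packets arrive in pairs, the backlog exceeds $\Delta$, and the deliveries are again back to back. One binary decision per sample can thus sustain congestion forever.

We next bound the effect of the backlog on one loop. From now on:

- $\theta_{\min}$ and $\theta_{\max}$ are the smallest and largest entries of the patterns in $\mathcal P$;
- $K$ is the total number of entries of these patterns;
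- $b$ is the largest sum of the entries of one pattern.

If $p^i$ has $m_i$ entries, (4) gives
$$\sum_id_i\le\sum_id_im_i\le b. \tag{7}$$

**Proposition 1.** Let Assumption 1 and (4) hold, and let all waits be at most $\theta_{\max}$. There are $c_1\ge1$ and $c_2,\lambda_1>0$, depending only on $L,c,\lambda$ and $\mathcal P$, such that
$$z(t)\le c_1\exp\Big(-\lambda_1(t-t_k)+c_2\int_{t_k}^tw\Big)z(t_k) \tag{8}$$
holds for $t\ge t_k$ in each of the following cases.

(a) The waits $\theta_j$ with $j\ge k$ and $t_{j+1}\le t$ are zero.

(b) These waits are cyclically consecutive entries of the loop's pattern, and $z(t_j)\le R$ for all $t_j\in[t_k,t)$.

*Proof.* See Appendix A.3.

The bound involves only the integral of the backlog. Single delays may be long.

## 4. Dynamic STC for loops that share a link

### 4.1 General idea

Near the origin, a loop takes its waits from its pattern. Few different wait sequences then occur, so Theorem 2 makes the mean backlog small. Proposition 1(b) then gives convergence.

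Far from the origin, a loop may need many more samples. The link cannot provide them to all loops at once, so the loops must take turns. A recovering loop uses the wait zero, and therefore always has one packet in the link. Every delay that another loop measures is then at least the weight of the recovering loops, up to $d$. We let a loop start its recovery only after it has measured a delay of at most $\sigma$. This keeps the weight of the recovering loops at most $\sigma+d$.

For small $\sigma$, the recovering loops fit into the exceptional set of Theorem 2. They use the spare capacity without causing a large mean backlog, and Proposition 1(a) brings them close to the origin. The other loops with large states wait for their turn. Their states may grow meanwhile, but only as allowed by (3).

### 4.2 Implementation and stability result

The dynamic variable of a loop consists of a mode (*cruise*, *request* or *recovery*), a position in its pattern, and a timer $a$. Every loop starts in cruise mode, at an arbitrary position, with an arbitrary $t_0\in[0,\theta_{\max}]$.

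**Algorithm 1.** Computation of $\theta_k$ at the delivery of packet $k$, with parameters $\sigma,R_0>0$.

1. If the mode is cruise and $z(t_k)>R$, set it to request.
2. If the mode is recovery, set $a\leftarrow a+\tau_k$. If moreover $a\ge\theta_{\min}$ and $z(t_k)\le R_0$, set the mode to cruise.
3. If the mode is request and $\tau_k\le\sigma$, set it to recovery and set $a\leftarrow0$.
4. If the mode is recovery, set $\theta_k\leftarrow0$. Otherwise, let $\theta_k$ be the cyclically next entry of the pattern.

**Theorem 3.** Fix $L,c,\lambda,R,\mathcal P$ and $\rho\in(0,1)$. There are positive constants $\sigma,R_0,d_0,C,q,\lambda_0$, depending only on these data, with the following property. Let any number of loops satisfy Assumption 1 and (4), let $d\le d_0$, and let all loops use Algorithm 1. Then, for all $x_i(0),\hat x_i(0)\in\mathcal X_i$,
$$z_i(t)\le C(1+Z)^qe^{-\lambda_0t}z_i(0)\qquad\text{for all } i \text{ and } t\ge0, \tag{9}$$
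where $Z=\max_jz_j(0)$. In particular, the origin is asymptotically stable with region of attraction $\prod_i\mathcal X_i$, uniformly in $N$.

*Proof.* See Appendix A.4.

**Remark 2.** Theorem 3 has no condition on the rates that the loops need far from the origin. Their sum may exceed the capacity by any factor, and all loops may start far away at the same time. The price is the factor $(1+Z)^q$, which reflects the growth of a state while its loop waits for its turn.

**Remark 3.** The function $\mu$ in Theorem 2 is obtained by compactness. The proof therefore gives no numerical values for $\sigma$ and $d_0$. Theorem 3 describes fast links that are shared by many loops.

### 4.3 Comparison with centralized scheduling

Let $r_i^*$ be the infimum of the rates of all patterns that make loop $i$ locally exponentially stable without delay.

An *ideal scheduler* knows all models and all initial states. It assigns sampling instants $0=t^i_0<t^i_1<\dots\to\infty$ to each loop, and its samples are delivered without delay. It is restricted only by the long-run capacity constraint
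$$\limsup_{t\to\infty}\frac1t\sum_id_i\,\#\{k:t^i_k\le t\}\le1 .$$
It is *continuous at the origin* if each $t_k^i$, as a function of the initial states, is continuous at zero. This includes every time-triggered schedule.

**Proposition 2.** Let Assumption 1(i) hold. If an ideal scheduler that is continuous at the origin makes the origin locally exponentially stable, then $\sum_id_ir_i^*\le1$.

*Proof.* See Appendix A.5.

**Corollary 1.** Fix $\varepsilon>0$, $\rho\in(0,1)$ and finitely many types of loops that satisfy Assumption 1(i),(ii) and have finite $r^*$. There are patterns, parameters $\sigma,R_0$ and $d_0>0$ such that Algorithm 1 achieves (9) for every collection of such loops with $d\le d_0$ and $\sum_id_i(r_i^*+\varepsilon)\le\rho$.

*Proof.* For each type, choose a locally exponentially stabilizing pattern of rate at most $r^*+\varepsilon$. Choose common constants $L,c,\lambda,R$ and apply Theorem 3. ∎

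For short packets, decentralized stabilization on the whole of $\prod_i\mathcal X_i$ thus needs, up to the margins $\varepsilon$ and $1-\rho$, no more capacity than these schedulers need for local stabilization. Proposition 2 does not cover schedulers that react to the direction of an arbitrarily small state.

## 5. Examples

The first example is the loop of Theodosis and Dimarogonas (2018) that is used by Hertneck and Allgöwer (2022),
$$\dot x=-x\sin^2(x^2)-\hat x\cos(\hat x^2)\cos(x^2).$$
Let $\mathcal X=\{|x|\le\sqrt{7\pi/2}\}\supset[-3,3]$. On the boundary, $\dot x=-x$ for every $\hat x$, so Assumption 1(i) holds. Continuous feedback gives $\dot x=-x$, so (ii) holds. The linearization is $\dot x=-\hat x$, so (iii) holds for every period below $2\,$s and some $R>0$.

Consider $N$ copies with $d_i=d$. The worst-case delay is $Nd$. The design of Hertneck and Allgöwer (2022) covers delays up to $0.0004\,$s, with a fall-back interval of $0.0123\,$s. It therefore applies for $Nd\le0.0004\,$s. Theorem 3, with the pattern $(1.9\,\text{s})$ and $\rho=0.95$, applies for $Nd\le1.8\,$s and gives the region of attraction $\mathcal X^N$. This comparison is asymptotic, since it requires $d\le d_0$.

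The second example shows that state-dependent sampling is essential. Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$, and let
$$f(x,\hat x)=-x+Jx+\gamma\min\{(|x|-\nu)^+,|\hat x-x|\}\frac{x}{|x|}, \tag{10}$$
where the last term is zero at $x=0$. Take $\nu=1$ and $\gamma>10$. By Appendix A.1, $f$ is globally Lipschitz. The last term vanishes if $\hat x=x$ or $|x|\le1$. Assumption 1 therefore holds with $\mathcal X=\mathbb R^2$, $R=1$ and any pattern. For every prescribed value of $Nd$, Theorem 3 gives global asymptotic stability once $d$ is small enough.

In contrast, no cyclic schedule gives global asymptotic stability if $Nd>10/(\gamma-10)$. Under such a schedule, some loop has at most $t/(Nd)+O(1)$ deliveries in $[0,t]$. Cut $[0,t]$ at these deliveries and at the integers. As long as $|x|\ge2$, inequality (A.1) and the Cauchy–Schwarz inequality give
$$\ln\frac{|x(t)|}{|x(0)|}\ge\Big(\frac{\gamma}{10(1+1/(Nd))}-1\Big)t-O(1).$$
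The coefficient of $t$ is positive, so this loop diverges from all sufficiently large initial states.

## 6. Conclusion

We have studied STC when the delays come from a FIFO link that the loops share. Mechanisms that ignore their delays can fail at arbitrarily low load. For Lipschitz loops with exponentially stabilizing feedback, a common finite list of patterns and short packets, a deterministic decentralized mechanism works at every load below one. This load counts only the rates needed near the origin. Explicit values for $\sigma$ and $d_0$, delayed acknowledgments and persistent disturbances remain open.

## Appendix A

### A.1 Proof of Theorem 1

Consider (10). The last term is $\gamma$ times the projection of $(|x|-\nu)^+x/|x|$ onto the ball of radius $|\hat x-x|$. Hence $f$ is globally Lipschitz. Continuous feedback gives $|x(t)|=e^{-t}|x(0)|$.

For any $\hat x$, the polar angle of $x\neq0$ increases at rate one. Moreover, $|\hat x-x|\ge|x||\sin\phi|$, where $\phi$ is the angle between $x$ and a line through $0$ and $\hat x$. On an interval of length $T\le1$ on which $\hat x$ is constant, we thus have
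$$\int\min\{1,|\hat x-x|/|x|\}\,dt\ge2\big(1-\cos(T/2)\big)\ge T^2/5. \tag{A.1}$$

Let $\nu=0$, $g=\min\{\rho t_{\min}/2,1\}$ and $\gamma=40t_{\max}/g^2$. Then
$$\tfrac{d}{dt}\ln|x|=-1+\gamma\min\{1,|\hat x-x|/|x|\}.$$
Under delay-free sampling with period $h$, we have $|\hat x-x|\le(2+\gamma)he^h|x|$. For small $h$ this gives $\frac d{dt}\ln|x|\le-\frac12$, so Assumption 1 holds.

Let $d\le\min\{g/2,\rho h/2\}$ and $N-1=\lfloor g/d\rfloor$. The load bound holds, $(N-1)d\in[g/2,g]$, and all delays are at most $Nd\le3g/2<t_{\min}$.

The first $N-1$ loops keep $x=e=0$. By (5), they always send together, at least once every $t_{\max}$. Their packets are transmitted back to back, and $\hat x_N$ is constant meanwhile. At least $(t-2g)/t_{\max}$ of these bursts are complete at time $t$. By (A.1),
$$\ln\frac{|x_N(t)|}{|x_N(0)|}\ge-t+\frac{\gamma g^2}{20}\cdot\frac{t-2g}{t_{\max}}=t-4g .\qquad∎$$

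### A.2 Proof of Theorem 2

Shift time so that $I=[0,\ell)$ with $\ell=n\theta_{\min}$. Since $w\le b$, we may assume $\ell>\theta_{\max}$. Suppose that the claim fails for some $n$ and $P$. Then there is a sequence of systems that satisfy the assumptions with $\mu\to0$ and violate (6).

*Step 1: Types.* Number the packets of each non-exceptional loop by $j=1,2,\dots$, starting with the first one delivered at or after time $0$. Let the loop have wait sequence $u=(u_1,\dots,u_m)$. For $j\le m+1$, we give its $j$-th packet the *type* $(u,j)$. We call the type *inner* if $j\le m$. There are at most $nP$ inner types. Packets of type $(u,m+1)$ are not delivered before $\ell$.

For a type $\kappa$, let $A_\kappa(t)$ and $D_\kappa(t)$ be the work of this type that is sent and delivered, respectively, up to time $t$. Let $\Phi(t)=t+w(t)$, which is nondecreasing. The FIFO rule and the timers give
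$$D_\kappa(\Phi(t))=A_\kappa(t),\qquad A_{(u,j+1)}(t)=D_{(u,j)}(t-u_j)\quad\text{for inner }(u,j). \tag{A.2}$$
The functions $A_{(u,1)}$ are constant on $[\theta_{\max},\infty)$. On $I$, the increments of $A=\sum_\kappa A_\kappa$ count all non-exceptional work. Each loop has at most one running timer, so
$$\sum_{(u,j)\text{ inner}}\big(D_{(u,j)}(t)-D_{(u,j)}(t-u_j)\big)\le b. \tag{A.3}$$

*Step 2: Passage to the limit.* Along a subsequence, the number and lengths of the wait sequences are fixed, and their entries converge. By (2), $0\le D_\kappa(t)-D_\kappa(s)\le t-s+\mu$ for $s\le t$. The exceptional loops have work at most $\mu$ in the link, so
$$-(t-s)\le w(t)-w(s)\le A(t)-A(s)+\mu\qquad\text{for }\theta_{\max}\le s\le t<\ell .$$
By the Arzelà–Ascoli argument, a further subsequence has the following properties. The $D_\kappa$ converge locally uniformly to nondecreasing $1$-Lipschitz functions. The $A_\kappa$ and $w$ converge uniformly on $[\theta_{\max},\ell)$ to Lipschitz functions.

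From now on, the symbols denote these limits, extended continuously to $\ell$. They satisfy (A.2) and (A.3) on $[\theta_{\max},\ell]$.

Let $w>0$ on $[s,t]\subset(\theta_{\max},\ell)$. Far enough along the sequence, the backlog is at least some $w_0>0$ on this interval. An exceptional loop then sends at most $1+(t-s)/w_0$ packets in $(s,t]$. The exceptional work sent there tends to zero, and we obtain
$$w(t)-w(s)=A(t)-A(s)-(t-s).$$
Consequently, almost everywhere,
$$\Phi'=A'\ \text{ on }\{w>0\},\qquad\Phi'=1\ \text{ on }\{w=0\}. \tag{A.4}$$
By (c) and $w\le b$, we also have $0\le w(t)\le2b-(1-\rho)(t-s)$. Intervals on which $w>0$ therefore have length at most $B$.

*Step 3: Entropy balance.* Suppose that $w$ has a zero in $[\theta_{\max},\ell]$. Let $\alpha$ be the first zero and $\beta$ the last. Then $\Phi$ is a nondecreasing Lipschitz map of $[\alpha,\beta]$ onto itself.

Let $\varphi(y)=-y\ln y$. The substitution rule and (A.2) give $A_\kappa'=(D'_\kappa\circ\Phi)\Phi'$ almost everywhere. Applying the substitution rule again gives
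$$\int_\alpha^\beta\varphi(D_\kappa')=\int_\alpha^\beta\varphi(A_\kappa')+\int_\alpha^\beta A_\kappa'\ln\Phi'. \tag{A.5}$$
All integrands are bounded, because $0\le A'_\kappa\le\Phi'$ and $\Phi'$ is bounded.

Define the entropy of the running timers by
$$E(t)=\sum_{(u,j)\text{ inner}}\int_{t-u_j}^t\varphi\big(D_{(u,j)}'\big).$$
We sum (A.5) over all types. On $(\alpha,\beta)$ we have $A'_{(u,1)}=0$, and $D_\kappa'=0$ if $\kappa$ is not inner. The second identity in (A.2), together with (A.4), yields
$$\int_{[\alpha,\beta]\cap\{w>0\}}A'\ln A'=E(\beta)-E(\alpha).$$

Since $0\le D'_\kappa\le1$, we have $E(\alpha)\ge0$. For $y\ge0$ and $Q>0$, it holds that $\varphi(y)\le y\ln Q+1/Q$. We take $Q=nP$ and use (A.3) to bound $E(\beta)$. This gives
$$\int_{[\alpha,\beta]\cap\{w>0\}}A'\ln A'\le b\ln(nP)+\theta_{\max}. \tag{A.6}$$

*Step 4: From entropy to backlog.* Let $G$ be a component of $[\alpha,\beta]\cap\{w>0\}$, with length $|G|\le B$. The backlog vanishes at both ends of $G$, and $w'=A'-1$ on $G$. Hence $A'/|G|$ is a probability density on $G$, and $\sup_Gw\le\frac12\int_G|A'-1|$.

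Pinsker's inequality states that $(\int|g_1-g_2|)^2\le2\int g_1\ln(g_1/g_2)$ for probability densities $g_1,g_2$. With $g_1=A'/|G|$ and $g_2=1/|G|$, it gives
$$\int_Gw^2\le|G|\,(\sup_Gw)^2\le\frac{B^2}2\int_GA'\ln A' .$$
We sum over the components and use (A.6).

The part of $I$ outside $[\alpha,\beta]$ has length at most $\theta_{\max}+2B$. If $w$ has no zero, the same holds for all of $I$. Along the subsequence, we therefore have
$$\limsup\int_Iw^2\le\frac{B^2}{2}\big(b\ln(nP)+\theta_{\max}\big)+b^2(\theta_{\max}+2B).$$
Since $b\le B/2$, this is strictly less than the right-hand side of (6), a contradiction. ∎

### A.3 Proof of Proposition 1

Consecutive sampling instants are at most $H=\theta_{\max}+b$ apart. Let $T=H+\ln(2c)/\lambda$. A *block* is an interval $[s,s']\subseteq[t_k,t]$ between two sampling instants with $T\le s'-s\le T+KH$. In case (b), we also require that it consists of complete repetitions of the pattern.

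Fix a block and let $Q=\int_s^{s'}w\le b(T+KH)$. By (1), the delays in the block satisfy $\sum\tau_j^2\le2Q$. Below, $C$ denotes constants that depend only on $L,c,\lambda,\mathcal P$. By (3), $z$ and $|\dot x|$ are at most $Cz(s)$ on the block. We claim that
$$z(s')\le\big(\tfrac12+C\sqrt Q\big)z(s). \tag{A.7}$$
The value $z(s')$ is the larger of $|x|$ at $s'$ and $|x|$ at the preceding sampling instant. Both instants $t_j$ satisfy $ce^{-\lambda(t_j-s)}\le\frac12$.

*Case (a).* During the first delay of the block, which is at most $\sqrt{2Q}$, we have $|\hat x-x|\le Cz(s)$. On each later interval $[t_j,t_{j+1})$, whose length is $\tau_j$, we have $|\hat x-x|\le C(\tau_{j-1}+\tau_j)z(s)$. Thus
$$\int_s^{s'}|\hat x-x|\le C(\sqrt Q+Q)z(s)\le C\sqrt Q\,z(s).$$
Let $y$ solve $\dot y=f(y,y)$ with $y(s)=x(s)$. Then $|\dot x-\dot y|\le2L|x-y|+L|\hat x-x|$. Gronwall's inequality and Assumption 1(ii) give (A.7).

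*Case (b).* Let $F_\theta(\xi)$ be the solution at time $\theta$ of $\dot y=f(y,\xi)$, $y(0)=\xi$. By Gronwall's inequality, $F_\theta$ is Lipschitz on $\mathcal X$ with constant $e^{2L\theta}$. The held value on $[t_j+\tau_j,t_{j+1})$ is $x(t_j)$, so
$$|x(t_{j+1})-F_{\theta_j}(x(t_j))|\le e^{L\theta_j}|x(t_j+\tau_j)-x(t_j)|\le C\tau_jz(s).$$
Let $\bar\tau$ be the sum of the delays in the block. The block has at most $(T+KH)/\theta_{\min}$ packets, so $\bar\tau\le C\sqrt Q$.

At each sampling instant $t_j$ of the block, $x(t_j)$ is therefore within $C\bar\tau z(s)$ of the delay-free solution from $x(s)$, evaluated after a time of at least $t_j-s-\bar\tau$. Since $|x(s)|\le R$, Assumption 1(iii) gives
$$|x(t_j)|\le\big(ce^{-\lambda(t_j-s)}e^{\lambda\bar\tau}+C\bar\tau\big)z(s).$$
As $e^{\lambda\bar\tau}\le1+C\bar\tau$, (A.7) follows.

In both cases,
$$\ln\big(\tfrac12+C\sqrt Q\big)\le-\ln2+2C\sqrt Q\le-\tfrac12+6C^2Q .$$
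The interval $[t_k,t]$ consists of consecutive blocks and two end pieces, each of length at most $T+(K+1)H$. We apply (A.7) to the blocks and (3) to the end pieces. This gives (8) with $\lambda_1=1/(2(T+KH))$. ∎

### A.4 Proof of Theorem 3

Let $H=\theta_{\max}+b$. For $n\in\mathbb N$, define $\mu_n=\mu(n,(n+1)K)$ and
$$\delta_n=\left(\frac{B^2\big(B\ln(n(n+1)K)+B+\theta_{\max}\big)}{n\theta_{\min}}\right)^{1/2}.$$
Then $\delta_n\to0$. We choose the constants in the following order.

- Take $n$ with $c_2\delta_n\le\lambda_0:=\lambda_1/2$.
- Let $\sigma=\mu_n/(2(n+1))$, $M=c_1e^{\lambda_0n\theta_{\min}}$ and $R_0=R/M$.
- Take $n'$ with $\ell':=n'\theta_{\min}\ge3H$ and $\delta_{n'}<\sigma^2/(12H)$.
- Let $d_0=\min\{\sigma,\mu_{n'}\}$.

*Step 1: The loops in recovery mode always have weight at most $2\sigma$.* This weight is initially zero. It increases only when a loop enters recovery mode, at a time $t_k+\tau_k$ with $\tau_k\le\sigma$.

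Every other loop that is in recovery mode at that time has a delivery in $[t_k,t_k+\tau_k]$. If it entered the mode in this interval, it did so at a delivery. Otherwise it had a packet in the link just before $t_k$, and this packet is delivered in the interval. By (2), the weight of all these loops, including the new one, is at most $\sigma+d\le2\sigma$.

*Step 2: The mean backlog is small.* Consider a window $I=[s,s+m\theta_{\min})$ with $m\in\{n,n'\}$. Call a loop exceptional if it is in recovery mode at some time in $I$.

All other loops are regular on $I$. Their wait sequences are determined by a pattern, a starting position and a length, so there are at most $(m+1)K$ of them. Such a loop sends at most $r(p^i)T+m_i$ packets in a subinterval of length $T$. By (4) and (7), condition (c) of Theorem 2 holds. Theorem 2 and the Cauchy–Schwarz inequality give
$$\int_Iw\le\delta_m\,m\theta_{\min}\quad\text{if the exceptional weight is at most }\mu_m. \tag{A.8}$$

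A recovery lasts at least $\theta_{\min}$. Each exceptional loop is thus in recovery mode at one of the times $s+j\theta_{\min}$, $j=0,\dots,m$. For $m=n$, Step 1 bounds the exceptional weight by $2\sigma(n+1)=\mu_n$. Covering $[s,t]$ by such windows gives
$$\int_s^tw\le\delta_n(t-s+n\theta_{\min})\qquad\text{for all }t\ge s\ge0,$$
whatever the plant states are. In both cases of Proposition 1, we conclude that
$$z(t)\le Me^{-\lambda_0(t-t_k)}z(t_k). \tag{A.9}$$

*Step 3: Each loop leaves cruise mode at most once, and not after $s_0:=H+\ln(M)/\lambda_0$.* Suppose that a loop first leaves cruise mode at the delivery of packet $k$. If $k=0$, this happens by time $H$. Otherwise $z(t_j)\le R$ for $j<k$, and (A.9) gives
$$R<z(t_k)\le Me^{-\lambda_0(t_k-t_0)}R.$$
Hence $t_k+\tau_k\le s_0$.

Now suppose that a loop returns to cruise mode at the delivery of packet $k$. Then $z(t_k)\le R/M$. By (A.9) and induction on $j$, we have $z(t_j)\le R$ for all $j\ge k$. The loop therefore stays in cruise mode.

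*Step 4: Every recovery ends.* Let $\zeta=1+\ln(1+Z)$. A recovery starts at a sampling instant $s$. By (3) and (A.9), its sampling instants satisfy
$$z(t_j)\le Me^{-\lambda_0(t_j-s)+2Ls}Z.$$
It therefore ends before the time $\Lambda(s+\zeta)$, where $\Lambda\ge1$ depends only on the data of the theorem.

*Step 5: Every request is served.* Starting from $s_0$, define
$$I_j=[s_j,s_j+\ell'),\qquad s_{j+1}=\Lambda(s_j+\ell'+\zeta),\qquad j^*=\lceil b/\mu_{n'}\rceil.$$
Suppose that some loop is in request mode at time $s_{j^*}+\ell'$. By Step 3, it is in this mode throughout $I_0,\dots,I_{j^*}$. All its packets delivered in these windows have delays larger than $\sigma$.

In every interval of length $3H$, one of its packets is both sent and delivered. By (1),
$$\int_{I_j}w\ge\Big\lfloor\frac{\ell'}{3H}\Big\rfloor\frac{\sigma^2}2\ge\frac{\sigma^2\ell'}{12H}>\delta_{n'}\ell' .$$
By (A.8), the exceptional loops of each $I_j$ have weight larger than $\mu_{n'}$. By Step 4, their recoveries end before $s_{j+1}$. By Step 3, they never recover again. The $j^*+1$ exceptional sets are therefore disjoint and have total weight larger than $b$. This contradicts (7).

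No loop is thus in request mode at $s_{j^*}+\ell'$. By Steps 3 and 4, all loops are in cruise mode from $t^*=s_{j^*+1}$ on. The recursion gives $t^*\le C'\zeta$, where $C'$ depends only on the data of the theorem.

*Step 6: The bound (9).* Let $t'\le t^*+H$ be the first sampling instant of loop $i$ at or after $t^*$. The loop stays in cruise mode, so $z_i\le R$ at all its sampling instants from $t'$ on. We use (3) up to $t'$ and (A.9) afterwards. For all $t\ge0$,
$$z_i(t)\le Me^{(2L+\lambda_0)(C'\zeta+H)}e^{-\lambda_0t}z_i(0).$$
Since $\zeta=1+\ln(1+Z)$, this is (9) with $q=(2L+\lambda_0)C'$. ∎

### A.5 Proof of Proposition 2

Fix a loop $i$. Let $t_k(\xi)$ be its sampling instants when it starts at $\xi$ and all other loops start at $0$. Let $\bar t_k=t_k(0)$.

The maps $F_\theta$ from Appendix A.3 are Lipschitz, and
$$|F_\theta(\xi)-F_{\theta'}(\xi)|\le2Le^{2L\max\{\theta,\theta'\}}|\theta-\theta'||\xi|.$$
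For fixed $k$, continuity of the scheduler at the origin therefore gives
$$x_i(t_k(\xi))=F_{\bar t_k-\bar t_{k-1}}\circ\dots\circ F_{\bar t_1-\bar t_0}(\xi)+o(|\xi|)\qquad\text{as }\xi\to0 .$$

Let $k$ be large. By local exponential stability, the left-hand side has norm at most $|\xi|/4$ for small $\xi$. The pattern $(\bar t_1-\bar t_0,\dots,\bar t_k-\bar t_{k-1})$ thus at least halves the norm of all sufficiently small states. Together with (3), this shows that it is locally exponentially stabilizing. Hence $k/\bar t_k\ge r_i^*$ for all large $k$.

For $\bar t_{k-1}\le t<\bar t_k$, the loop has $k\ge r_i^*t$ sampling instants in $[0,t]$. We multiply by $d_i$, sum over $i$, and apply the capacity constraint to the zero initial state. This gives $\sum_id_ir_i^*\le1$. ∎
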